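# Worst-Case Effort of Transient Frequency Control in Lossless Power Networks: Hidden Convexity at Low Energy and a Sharp Complexity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the largest input that the transient frequency controller of Zhang and Cortés can command at one bus, over an energy sublevel set of a lossless swing network. This quantity is given by a non-convex program, previously only bracketed using a number of convex programs exponential in the degree of the bus. We assume that the barrier term of the controller is convex, as it is for linear class-$\mathcal K$ functions. On every connected network, the program then has no spurious local optima whenever the sublevel set keeps all line angles strictly below 90°. In the smaller energy range considered by Zhang and Cortés, it is equivalent to a single convex program of linear size. In that range, the energy and a weighted degree determine the worst-case excess inflow to the bus within a sharp factor of two. For unrestricted energy, this inflow can be computed to any accuracy in polynomial time if the equilibrium angles of the neighbors of the bus span at most 90°. Under any larger bound on the span, the problem is (weakly) NP-hard.

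## 1 Introduction

A controller that enforces frequency limits keeps its guarantee only while the actuator can deliver the commanded power. Rating the actuator therefore requires the largest command over all states that the network may visit. Because line flows are sinusoidal, this is a non-convex problem. A relaxation may oversize the actuator, and a local solver may stop at a spurious optimum and undersize it. We ask whether the non-convexity is a real obstacle.

*Literature review.* Zhang and Cortés (2019) design a distributed frequency controller based on barrier functions (Ames et al., 2017), and express its worst-case magnitude as a non-convex program $(Q)$. They bound its value from one side by a convex program, and from the other by $2^{\deg}$ convex programs, where $\deg$ is the degree of the bus. They also leave open the relation between effort and connectivity. Later work lowers the effort through predictive control (Zhang and Cortés, 2021) and analyzes the frequency violations caused by saturation (Ajeyemi and Dall'Anese, 2026). We know of no exactness or hardness result for $(Q)$.

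The energy function is convex when line angles are below 90°, so power flows can be computed by convex programming (Dvijotham et al., 2015; Chertkov, 2026). The objective of $(Q)$, however, is not convex. General guarantees of exact relaxation or of no spurious optima in optimal power flow mostly require radial networks or phase shifters (Low, 2014; Zhou and Low, 2021), and AC feasibility is NP-hard (Lehmann et al., 2016; Bienstock and Verma, 2019).

We borrow two tools from elliptic equations: the Picone inequality, and the convexity of Dirichlet energies under a power change of variables, which goes back to Benguria. Brasco and Franzina (2014) give their history and discrete versions for homogeneous energies. Line energies are not homogeneous and lose their stiffness at 90°, and most of our work goes into controlling this loss. Encoding a subset-sum condition through separable non-convex terms is also a classical idea (Sahni, 1974).

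*Statement of contributions.* We consider lossless networks with a convex barrier term. Let $c^*$ be the least energy of a network state with a line angle of 90°, and let $c\le c^*$ be the energy bound of Zhang and Cortés (2019). We prove the following for every connected topology.

1. Below $c^*$, every local solution of $(Q)$ is global, and the worst-case angles are traced by one explicit differential equation (Theorem 4.3).
2. Below $c$, $(Q)$ is equivalent to one convex program in the $3/2$-th powers of the angle displacements (Theorem 4.6). The worst-case excess inflow also obeys sharp bounds that involve only the lines at the bus (Proposition 4.7).
3. For arbitrary energy, this inflow can be approximated in polynomial time if the equilibrium angles of the neighbors span at most $\pi/2$ (Theorem 5.1). Any larger bound makes the problem weakly NP-hard (Theorem 5.2). The hard instances lie above $c^*$.

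## 2 Preliminaries

This section collects notation and the scalar inequalities used throughout.

**Notation.** We write $y^+=\max\{y,0\}$, $\mathbf 1$ for the all-ones vector, and $\mathbf 1_A$ for the indicator vector of a set $A$. If $X$ is compact and convex with $0$ in its interior, its gauge is $|y|_X=\min\{s\ge0: y\in sX\}$.

**Picone inequality.** For $x_j,x_k>0$ and $v_j,v_k\in\mathbb R$,
$$
(x_j-x_k)\Big(\frac{v_j^2}{x_j}-\frac{v_k^2}{x_k}\Big)\le (v_j-v_k)^2, \tag{1}
$$
since the two sides differ by $x_jx_k(v_j/x_j-v_k/x_k)^2$.

**Flow and energy of a line.** Consider a line with equilibrium angle $\delta\in(-\pi/2,\pi/2)$ and margin $m_\delta=\pi/2-|\delta|$. For a displacement $d\in I_\delta=[-\pi/2-\delta,\pi/2-\delta]$, define
$$
f_\delta(d)=\sin(\delta+d)-\sin\delta,\qquad a_\delta(d)=\int_0^d f_\delta,\qquad \rho_\delta(d)=\frac{f_\delta'(d)}{f_\delta(d)/d}.
$$
At $d=0$, we read $f_\delta(d)/d$ as $\cos\delta$. Thus $\rho_\delta$ is the ratio of tangent to secant stiffness. Let $r(s)=2(1-s)/(2-s)$.

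**Lemma 2.1** *(Single-line estimates).* Let $d\in I_\delta$, and drop the subscript $\delta$.

(i) $f(d)/d\ge(\cos\delta+f'(d))/2$, $\rho(d)<2$, and $\frac13df(d)\le a(d)\le\frac23df(d)$. Also, $a(sd)\ge s^3a(d)$ for $s\in[0,1]$.

(ii) $f(d)/d\le f'(d)-df''(d)/2$.

(iii) If $d\in sI$ with $s\in[0,1)$, then $\rho(d)\ge r(s)$. If $-sd\in I$ with $s>0$, then $df''(d)\le f'(d)/(1+s)$.

(iv) $a(d)\ge\frac13 d^2\cos\delta$. If $-sd\in I$ with $0\le s\le\sqrt3-1$, then $a(-sd)\le a(d)$.

*Proof.* The case $d=0$ is trivial, and the symmetry $(\delta,d)\mapsto(-\delta,-d)$ lets us assume $d>0$. The function $g=f'$ is concave and nonnegative on $I$, with $g(0)=\cos\delta>0$.

For (i), the first inequality is the trapezoid bound for $\int_0^dg$, and it gives $\rho<2$. Hence $3a-df$ has derivative $2f-df'\ge0$. It follows that $3a\ge df$ and that $a(d)/d^3$ is nonincreasing. Next, integrate the trapezoid bound $f(d)-f(y)\ge(d-y)g(y)/2$ over $[0,d]$. Since $a(d)=\int_0^d(d-y)g(y)\,dy$, this gives $df-a\ge a/2$.

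For (ii), integrate $g(y)\le g(d)+(y-d)g'(d)$ over $[0,d]$. For (iii), evaluate the same tangent bound at $y=d/s$. Since $g\ge0$, we obtain $-dg'(d)\le g(d)s/(1-s)$, which with (ii) gives $\rho\ge r(s)$. Evaluating it at $y=-sd$ gives the second claim.

For (iv), concavity and $g(d)\ge0$ give $g(y)\ge g(0)(1-y/d)$ on $[0,d]$, and $g(-y)\le g(0)(1+y/d)$ on $[0,sd]$. Integrating twice yields $a(d)\ge g(0)d^2/3$ and $a(-sd)\le g(0)d^2(s^2/2+s^3/6)$. The last factor equals $1/3$ at $s=\sqrt3-1$. ∎

## 3 Problem statement

Here we recall the closed-loop system and formulate the worst-case effort problem.

### 3.1 Power network model

The network is a connected graph $(\mathcal I,\mathcal E)$ with $n\ge2$ buses, susceptances $b_{jk}>0$, inertias $M_j>0$, dampings $E_j>0$ and constant injections $p_j$. It evolves as
$$
\dot\theta_j=\omega_j,\qquad M_j\dot\omega_j=u_j-q_j,\qquad q_j=E_j\omega_j+\sum_{k:\{j,k\}\in\mathcal E}b_{jk}\sin(\theta_j-\theta_k)-p_j .
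$$
We assume there is a synchronous state $(\theta^\infty,\omega^\infty\mathbf 1)$ at which all $q_j$ vanish, and whose line angles $\delta_{jk}=\theta^\infty_j-\theta^\infty_k$ lie in $(-\pi/2,\pi/2)$.

Uncontrolled buses have $u_j=0$. A controlled bus has safe bounds and thresholds $\underline\omega_j<\underline\omega_j^{\rm th}<\omega^\infty<\bar\omega_j^{\rm th}<\bar\omega_j$. It also has locally Lipschitz, strictly increasing functions $\bar\alpha_j,\underline\alpha_j$ that vanish at $0$. The controller of Zhang and Cortés (2019) is
$$
u_j=\begin{cases}
\min\Big\{0,\ q_j-\dfrac{\bar\alpha_j(\omega_j-\bar\omega_j)}{\omega_j-\bar\omega_j^{\rm th}}\Big\}, & \omega_j>\bar\omega_j^{\rm th},\\[2mm]
\max\Big\{0,\ q_j+\dfrac{\underline\alpha_j(\underline\omega_j-\omega_j)}{\underline\omega_j^{\rm th}-\omega_j}\Big\}, & \omega_j<\underline\omega_j^{\rm th},\\[2mm]
0,&\text{otherwise.}
\end{cases}
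$$

### 3.2 Worst-case effort

Fix a controlled bus $i$. Let $\mathcal N$ be its set of neighbors, and $\mathcal E'$ the set of lines not incident to it. We describe the angles by the displacements $x_j=(\theta_j-\theta_i)-(\theta_j^\infty-\theta_i^\infty)$, $j\ne i$.

We write $f_{jk},a_{jk},I_{jk},m_{jk}$ for the objects associated with $\delta_{jk}$. For $k\in\mathcal N$, we shorten the subscript $ki$ to $k$. Omitted arguments are $x_j-x_k$ and $x_k$, respectively. Let $X\subset\mathbb R^{n-1}$ be the compact polytope on which all line angles lie in $[-\pi/2,\pi/2]$. On $X$, define the potential energy and the excess inflow to bus $i$ by
$$
U(x)=\sum_{\mathcal E'}b_{jk}a_{jk}(x_j-x_k)+\sum_{\mathcal N}b_ka_k(x_k),\qquad P(x)=\sum_{\mathcal N}b_kf_k(x_k).
$$
The function $U$ is strictly convex, with minimum $U(0)=0$. Define also
$$
K(\omega)=\tfrac12\sum_jM_j(\omega_j-\omega^\infty)^2,\qquad \psi(\omega_i)=E_i(\omega_i-\omega^\infty)-\frac{\bar\alpha_i(\omega_i-\bar\omega_i)}{\omega_i-\bar\omega_i^{\rm th}} .
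$$
Following Zhang and Cortés (2019, Section 6.2), **we assume throughout that $\psi$ is convex** on $(\bar\omega_i^{\rm th},\infty)$. This holds if $\bar\alpha_i$ is linear.

Above the upper threshold, $u_i=\min\{0,\psi(\omega_i)-P(x)\}$, and elsewhere $u_i\ge0$. For an energy level $\eta>\frac12M_i(\bar\omega_i^{\rm th}-\omega^\infty)^2$, their program reads
$$
(Q)\qquad Q(\eta)=\min\big\{\psi(\omega_i)-P(x):\ x\in X,\ U(x)+K(\omega)\le\eta,\ \omega_i>\bar\omega_i^{\rm th}\big\}.
$$
It yields the most negative input. The most positive one is obtained by reversing all signs. Optimizing first over the angles gives
$$
F(e)=\max\{P(x):x\in X,\ U(x)\le e\}, \tag{2}
$$
$$
Q(\eta)=\min\big\{\psi(\omega_i)-F(\eta-K(\omega)):\ K(\omega)\le\eta,\ \omega_i>\bar\omega_i^{\rm th}\big\}. \tag{3}
$$
In (3) one may set $\omega_j=\omega^\infty$ for $j\ne i$, which leaves a scalar problem. The difficulty lies in (2), because $f_k$ is strictly convex wherever bus $i$ exports power to bus $k$.

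Two energy levels matter:
$$
c=\min_{\mathcal E}\,b_{jk}(\sin m_{jk}-m_{jk}\cos m_{jk}),\qquad c^*=\min_{x\in\partial X}U(x)\ \ge\ c .
$$
The first is the least energy that any single line stores at $\pm\pi/2$. The two agree on trees. On meshed networks, one weak line can make $c/c^*$ arbitrarily small.

For $\eta<c$, Zhang and Cortés (2019, Lemma 6.4) show that $\min\{0,Q(\eta)\}$ is the least value of $u_i$ over all trajectories that start with $x\in X$ and $U+K\le\eta$. This remains true for $\eta<c^*$, because $U+K$ is nonincreasing and so $x$ never reaches $\partial X$. For larger $\eta$, the bound holds until the trajectory leaves $X$. Our goal is to compute $F$ and $Q$ exactly.

## 4 Exact solution at low energy

In this section we show that the non-convexity creates no spurious optima below $c^*$, and that it can be removed altogether below $c$.

### 4.1 Absence of spurious local optima

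Call $(x,\tau)$ *stationary* if $x\in\operatorname{int}X$, $\tau>0$ and $\nabla U(x)=\tau\nabla P(x)$. The last condition is equivalent to
$$
\sum_{\mathcal E'}b_{jk}f_{jk}\cdot(y_j-y_k)=\sum_{\mathcal N}b_k(\tau f_k'-f_k)\,y_k\qquad\text{for all }y\in\mathbb R^{n-1}. \tag{4}
$$

**Lemma 4.1** *(Maximum principle).* Let $(x,\tau)$ be stationary and $\xi=\min_jx_j$. Then $0<x_j<2\tau$ for all $j\neq i$, and some $l\in\mathcal N$ satisfies $x_l=\xi\ge\tau\rho_l$.

*Proof.* Take $y=\mathbf 1_A$ in (4), with $A=\{j\ne i:x_j=\xi\}$. Each line of $\mathcal E'$ that leaves $A$ contributes a negative term to the left-hand side, and the other lines contribute zero. If $A\cap\mathcal N$ were empty, connectivity would provide such a line while the right-hand side would vanish, which is impossible.

Hence some $l\in A\cap\mathcal N$ has $f_l\ge\tau f_l'>0$. This says that $\xi>0$ and $\xi\ge\tau\rho_l$. The same argument at the maximum gives $k\in\mathcal N$ with $\max_jx_j=x_k\le\tau\rho_k<2\tau$. ∎

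The next result is the main estimate. A line at bus $i$ can add negative curvature to $U-\tau P$ only if another line at $i$ has lost much of its stiffness. That loss uses up energy, so the lines in $\mathcal E'$ stay stiff enough to compensate.

**Proposition 4.2** *(Positive curvature at stationary points).* If $(x,\tau)$ is stationary and $U(x)<c^*$, then $H=\nabla^2U(x)-\tau\nabla^2P(x)$ is positive definite.

*Proof.* We first split the energy. Let $s_1=|\xi\mathbf 1|_X$ and $s_2=|x-\xi\mathbf 1|_X$. For both vectors, each line displacement lies between $0$ and its value under $x$, so $s_1,s_2<1$. Convexity gives $a_k(\xi)+a_k(x_k-\xi)\le a_k(x_k)$, and therefore
$$
U(\xi\mathbf 1)+U(x-\xi\mathbf 1)\le U(x)<c^* .
$$
By Lemma 2.1(i), $U(y)\ge c^*|y|_X^3$ for all $y\in X$. Thus $s_1^3+s_2^3<1$, and
$$
s_1+s_2<2^{2/3}<1.59. \tag{5}
$$
Put $r_1=r(s_1)$ and $r_2=r(s_2)$, both in $(0,1]$. By Lemma 2.1(iii), $\rho_{jk}\ge r_2$ on $\mathcal E'$, and $\rho_l\ge r_1$ for the neighbor $l$ of Lemma 4.1. That lemma then gives
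$$
\chi_k:=\tau/x_k\in(1/2,\ 1/r_1]\qquad(k\in\mathcal N). \tag{6}
$$

We next bound the curvature of the flows. We have $-(\sqrt3-1)x\in X$. Otherwise $-sx\in\partial X$ for some $0<s<\sqrt3-1$, and Lemma 2.1(iv) would give $c^*\le U(-sx)\le U(x)$. By Lemma 2.1(iii),
$$
\kappa_k:=x_kf_k''/f_k'\le\kappa:=1/\sqrt3\qquad(k\in\mathcal N). \tag{7}
$$

Now let $v\in\mathbb R^{n-1}$. Use $\rho_{jk}\ge r_2$, then (1), and then (4) with $y_j=v_j^2/x_j$, to obtain
$$
\sum_{\mathcal E'}b_{jk}f_{jk}'\cdot(v_j-v_k)^2\ \ge\ r_2\sum_{\mathcal E'}b_{jk}f_{jk}\cdot\Big(\frac{v_j^2}{x_j}-\frac{v_k^2}{x_k}\Big)=r_2\sum_{\mathcal N}b_kf_k'\cdot\Big(\chi_k-\frac1{\rho_k}\Big)v_k^2 .
$$
The lines at bus $i$ contribute $\sum_{\mathcal N}b_kf_k'\cdot(1-\chi_k\kappa_k)v_k^2$ to $v^THv$. Lemma 2.1(ii) gives $1/\rho_k\le1-\kappa_k/2$. Hence
$$
v^THv\ge\sum_{\mathcal N}b_kf_k'\,v_k^2\,\big[1-\chi_k\kappa_k+r_2(\chi_k-1+\kappa_k/2)\big]. \tag{8}
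$$
Since $\chi_k>r_2/2$, the bracket decreases in $\kappa_k$. By (7), it is at least $\Lambda(\chi_k)$, where
$$
\Lambda(\chi)=1-\chi\kappa+r_2(\chi-1+\kappa/2).
$$
The function $\Lambda$ is affine, and $\Lambda(0)=1-r_2(1-\kappa/2)>0$. With $t_1=1-s_1$ and $t_2=1-s_2$, direct expansion gives
$$
(1+t_1)(1+t_2)\,r_1\Lambda(1/r_1)=(2-\kappa)(t_1+t_2)+\kappa t_1t_2-\kappa .
$$
By (5) and $\kappa<0.58$, the right-hand side exceeds $1.42\cdot0.41-0.58>0$. So $\Lambda>0$ on $[0,1/r_1]$, and by (6) every bracket in (8) is positive.

Thus $v^THv>0$ unless $v$ vanishes on $\mathcal N$. In that case $v^THv=\sum_{\mathcal E'}b_{jk}f'_{jk}\cdot(v_j-v_k)^2$, which by connectivity vanishes only for $v=0$. ∎

**Theorem 4.3** *(No spurious local optima below $c^*$).* On any connected network:

(i) For $0\le e<c^*$, problem (2) has exactly one local maximizer $x^e$.

(ii) These points form the maximal solution, within $\{U<c^*\}$ and for $\tau\ge0$, of
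$$
\frac{dx}{d\tau}=\big(\nabla^2U(x)-\tau\nabla^2P(x)\big)^{-1}\nabla P(x),\qquad x(0)=0. \tag{9}
$$
Along it, $e=U(x(\tau))$ increases strictly, and $F'(e)=1/\tau$ for $\tau>0$. In particular, $F$ is strictly concave on $[0,c^*)$.

(iii) If $\eta<c^*$ and $\psi$ is convex, then (3) is a convex problem, and every local minimizer of $(Q)$ is global.

*Proof.* Let $\Sigma$ consist of $(0,0)$ and all stationary pairs with $U<c^*$. The matrix $H$ is positive definite on $\Sigma$, by Proposition 4.2 and because $\nabla^2U(0)\succ0$. By the implicit function theorem, $\Sigma$ is locally the graph of a solution of the differential equation in (9). Along such a solution,
$$
\frac{dP}{d\tau}=\nabla P^TH^{-1}\nabla P>0,\qquad \frac{dU}{d\tau}=\tau\frac{dP}{d\tau}, \tag{10}
$$
because $\nabla P\ne0$ on $\operatorname{int}X$.

Follow the solution through any point of $\Sigma$ in the direction of decreasing $\tau$. Its energy decreases, so it stays in a compact subset of $\Sigma$ and extends to $\tau=0$. There $\nabla U=0$, and hence $x=0$. By uniqueness of solutions, $\Sigma$ is the single curve (9). By (10), it contains at most one point of each energy.

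For $0<e<c^*$, a local maximizer of (2) lies in $\operatorname{int}X$. It satisfies $U=e$, since $\nabla P\ne0$. As $\nabla U\ne0$ there, the Lagrange condition makes it stationary. A global maximizer exists by compactness. This proves (i), the case $e=0$ being trivial, and (ii) follows from (10).

For (iii), $F$ is concave and increasing while $K$ and $\psi$ are convex, so (3) is convex. Let $(x,\omega)$ be a local minimizer of $(Q)$. By (i), $x=x^{\eta-K(\omega)}$. Since $x^e$ is continuous in $e$, the vector $\omega$ is a local minimizer of (3), and hence a global one. ∎

**Remark 4.4** *(Physical meaning of the worst case).* Write $\tau=\tan\phi$ with $\phi\in(0,\pi/2)$. Then
$$
f_k-\tau f_k'=\sec\phi\,\sin(\delta_k+x_k-\phi)-\sin\delta_k . \tag{11}
$$
Stationarity is therefore an ordinary power flow equation. The worst-case angles are an equilibrium of the network with the susceptances at bus $i$ multiplied by $\sec\phi$, after which the angle of bus $i$ is set back by $\phi$. •

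### 4.2 Exact convex reformulation

Below $c$, the lines away from bus $i$ keep a fixed part of their margin.

**Lemma 4.5** *(Location of the worst case).* If $(x,\tau)$ is stationary and $U(x)<c$, then $x_k<m_k$ on $\mathcal N$ and $|x_j-x_k|<\frac23m_{jk}$ on $\mathcal E'$.

*Proof.* For $\delta\ge0$ and $|d|\le m_\delta$, we have
$$
a_\delta(d)=\cos\delta\,(1-\cos d)-\sin\delta\,(d-\sin d)\ge a_\delta(|d|)\ge(d/m_\delta)^2a_\delta(m_\delta),
$$
where the last step uses the concavity of $f_\delta$ on $[0,m_\delta]$. By symmetry and monotonicity, every line of $\mathcal E$ satisfies
$$
b_{jk}a_{jk}(d)\ge c\min\{1,d^2/m_{jk}^2\}\qquad(d\in I_{jk}). \tag{12}
$$
This proves the first claim.

Suppose the second claim fails. By (12), the lines of $\mathcal E'$ store at least $\frac49c$, so those at bus $i$ store less than $\frac59c$. Again by (12), $x_k<\frac34m_k$ for $k\in\mathcal N$. Lemma 2.1 then gives $\rho_k\in[2/5,2]$, and so $(1-\rho_k)^2/(4\rho_k)\le9/40$. Taking $y=x-\tau\mathbf 1$ in (4),
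$$
\sum_{\mathcal E'}b_{jk}a_{jk}\le\sum_{\mathcal E'}b_{jk}f_{jk}\cdot(x_j-x_k)=\sum_{\mathcal N}b_kf_k'\cdot\Big(\tau-\frac{x_k}{\rho_k}\Big)(x_k-\tau)\le\sum_{\mathcal N}b_kx_kf_k\frac{(1-\rho_k)^2}{4\rho_k}.
$$
The last step bounds a product of two numbers by a quarter of the square of their sum. Since $x_kf_k\le3a_k$, the right-hand side is less than $\frac{27}{40}\cdot\frac59c=\frac38c<\frac49c$, a contradiction. ∎

Introduce variables $w\in\mathbb R_{\ge0}^{n-1}$ and $z\in\mathbb R^{\mathcal N}$, and let $x_j$ stand for $w_j^{2/3}$. Define
$$
a_k^*(z)=\int_0^z\big(\arcsin(y+\sin\delta_k)-\delta_k\big)\,dy,\qquad \tilde U(w,z)=U(x)+\tfrac12\sum_{\mathcal N}b_k\big[a_k^*(z_k)-a_k^*(f_k(x_k))\big].
$$
The function $a_k^*$ is convex, since its derivative is the inverse of $f_k$. Consider
$$
\begin{aligned}
(C)\qquad\min_{w\ge0,\ z,\ \omega_i>\bar\omega_i^{\rm th}}\quad&\psi(\omega_i)-\sum_{\mathcal N}b_kz_k\\
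\text{s.t.}\quad&x_k\le m_k,\quad 0\le z_k\le f_k(x_k)\quad(k\in\mathcal N),\\
&|x_j-x_k|\le\tfrac23m_{jk}\quad(\{j,k\}\in\mathcal E'),\\
&\tilde U(w,z)+\tfrac12M_i(\omega_i-\omega^\infty)^2\le\eta .
\end{aligned}
$$

**Theorem 4.6** *(Exact convex program below $c$).* On any connected network with $\psi$ convex, $(C)$ is a convex program in $(w,z,\omega_i)$. If $\eta<c$, its value is $Q(\eta)$. Moreover, each of its solutions yields a solution of $(Q)$ through $x=w^{2/3}$ and $\omega_j=\omega^\infty$ for $j\ne i$.

*Proof.* We start with convexity. By continuity it suffices to argue for $w>0$. A function $w\mapsto h(w^{2/3})$ is convex where $2xh''\ge h'$, and concave where $2xh''\le h'$.

For $0\le x_k\le m_k$ we have $-x_k\in I_k$, so Lemma 2.1(iii) gives $2x_kf_k''\le f_k'$. Hence $f_k(x_k)$ is concave in $w_k$. A constraint $x_j-x_k\le d$ with $d>0$ reads $w_j\le(w_k^{2/3}+d)^{3/2}$, and the same test shows that the right-hand side is concave. The first two rows of constraints therefore define a convex set $\mathcal W$.

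On $\mathcal W$, write
$$
\tilde U=\sum_{\mathcal E'}b_{jk}a_{jk}+\sum_{\mathcal N}b_k\big[h_k(x_k)+\tfrac12a_k^*(z_k)\big],\qquad h_k=a_k-\tfrac12a_k^*\circ f_k .
$$
Here $h_k'=f_k-x_kf_k'/2$. By Lemma 2.1(ii),
$$
2x_kh_k''-h_k'=\tfrac32x_kf_k'-x_k^2f_k''-f_k\ge\tfrac12x_k(f_k'-x_kf_k'')\ge0,
$$
so $h_k$ is convex in $w_k$.

Along a straight line in $w$, let $v_j$ be the derivative of $x_j$. The second derivative of $x_j$ is $-v_j^2/(2x_j)$, and that of $a_{jk}(x_j-x_k)$ is
$$
f_{jk}'\cdot(v_j-v_k)^2-\tfrac12f_{jk}\cdot\Big(\frac{v_j^2}{x_j}-\frac{v_k^2}{x_k}\Big).
$$
This is nonnegative by (1), because $\rho_{jk}\ge r(2/3)=1/2$ on $\mathcal W$. Thus $\tilde U$ is convex, and so is $(C)$.

For exactness, fix $\omega_i$ and put $e=\eta-\frac12M_i(\omega_i-\omega^\infty)^2<c$. Since $\rho_k<2$, we have $h_k'>0$ for $x_k>0$. So $\tilde U\ge0$ on $\mathcal W$, with equality only at the origin, and the two programs agree when $e\le0$.

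Let $e>0$, and let $\tau$ be the multiplier of $x^e$. By Lemmas 4.1 and 4.5, the point $w^e=(x^e)^{3/2}$, $z_k^e=f_k(x_k^e)$ lies in $\mathcal W$, and $\mu_k=b_k(\tau-x_k^e/2)>0$. The function
$$
\mathcal L=\tilde U-\tau\sum_{\mathcal N}b_kz_k+\sum_{\mathcal N}\mu_k\big(z_k-f_k(x_k)\big)
$$
is convex on $\mathcal W$. At $(w^e,z^e)$, its $z_k$-derivative is $\frac12b_kx_k^e-\tau b_k+\mu_k=0$, and its $x$-gradient is $\nabla U-\tau\nabla P=0$. This point therefore minimizes $\mathcal L$, with value $e-\tau F(e)$.

Consequently, every point of $\mathcal W$ with $\tilde U\le e$ satisfies
$$
\sum_{\mathcal N}b_kz_k\le F(e)-\frac1\tau\sum_{\mathcal N}\mu_k\big(f_k(x_k)-z_k\big).
$$
The value $F(e)$ is attained at $(w^e,z^e)$. Any point attaining it has $z_k=f_k(x_k)$ for all $k$, hence $\tilde U=U$ and $x=x^e$. Minimizing over $\omega_i$ and using (3) completes the proof. ∎

### 4.3 Dependence on network connectivity

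Let $B=\sum_{\mathcal N}b_k\cos\delta_k$ be the degree of bus $i$, weighted by line stiffness at equilibrium.

**Proposition 4.7** *(Sharp local bounds).* On any connected network, for $0<e<c$,
$$
\tfrac12\sqrt{3Be}\le F(e)\le\sqrt{3Be},
$$
and neither constant can be improved.

*Proof.* For the lower bound, choose $s>0$ with $s\mathbf 1\in X$ and $U(s\mathbf 1)=e$. Lemma 2.1(i) gives $P(s\mathbf 1)\ge sB/2$ and $P(s\mathbf 1)\ge3e/(2s)$. Multiplying these gives $F(e)^2\ge3Be/4$.

For the upper bound, by Cauchy–Schwarz it suffices to show that $f(d)^2\le3a(d)\cos\delta$ whenever $a(d)\le\bar a:=\sin m_\delta-m_\delta\cos m_\delta$. By symmetry let $d>0$, and put $\lambda=2|\sin\delta|/\cos^2\delta$. Since $f'^2=1-(f+\sin\delta)^2\le(1+\lambda f)\cos^2\delta$, a change of variables gives
$$
a(d)\ge\frac1{\cos\delta}\int_0^{f(d)}\frac{z\,dz}{\sqrt{1+\lambda z}}. \tag{13}
$$
If $\delta\ne0$, the right-hand side with upper limit $2/\lambda$ equals
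$$
\frac{\cos^3\delta}{3\sin^2\delta}=\int_0^{m_\delta}\frac{\sin^2y\cos y}{\cos^2m_\delta}\,dy\ \ge\int_0^{m_\delta}\tan y\,\sin y\,dy\ \ge\int_0^{m_\delta}y\sin y\,dy=\bar a .
$$
Hence $\lambda f(d)\le2$, which also holds trivially if $\delta=0$. Then (13) gives $a(d)\cos\delta\ge f(d)^2\int_0^1y(1+2y)^{-1/2}dy=f(d)^2/3$.

For sharpness, take a single line with $b=1$ and $\delta=\pm(\pi/2-m)$. Let $e\uparrow c$ and then $m\to0$, so that $Be\sim m^4/3$. For the positive sign, $x^e\sim m$ and $F\sim m^2/2$. For the negative sign, $x^e\sim(\sqrt3-1)m$ and $F\sim m^2$. ∎

Inserted in (3), these inequalities bound $Q(\eta)$ from both sides, for $\eta<c$, using only $\eta$, $\omega^\infty$ and data at bus $i$.

## 5 Complexity at arbitrary energy

We now drop the restriction on the energy. The difficulty of the problem is then governed by the local angle span
$$
\Delta=\max_{j,k\in\mathcal N}(\theta_j^\infty-\theta_k^\infty).
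$$
An instance consists of the graph, rational susceptances, equilibrium angles that are rational multiples of $\pi$, a positive rational energy level, and a positive rational tolerance, all written in binary. For $Q$, it also includes rational bus and controller parameters, with $\bar\alpha_i$ linear. The task is to return the optimal value within the tolerance.

### 5.1 Span at most a right angle

**Theorem 5.1** *(Tractability for $\Delta\le\pi/2$).* If $\Delta\le\pi/2$, then for every $e>0$,
$$
F(e)=\inf_{\mu>0}G(\mu),\qquad G(\mu)=\max_{x\in X}\{P(x)+\mu(e-U(x))\}. \tag{14}
$$
Moreover, $F$ is concave, and $F(e)$ can be approximated in polynomial time. If $\psi$ is convex, (3) is a convex problem for every $\eta$.

*Proof.* Let $\tau=\tan\phi>0$, and let $x$ minimize $U-\tau P$ over $X$. Put $\xi=\min_{k\in\mathcal N}x_k$ and $A=\{j\ne i:x_j\le\xi\}$.

We claim that some $l\in A\cap\mathcal N$ has $f_l\ge\tau f_l'$. This is clear if one of them has $\delta_l+\xi=\pi/2$. Otherwise $\mathbf 1_A$ is a feasible direction, because it moves the displacement of each line of $\mathcal E'$ leaving $A$ toward zero. It also lowers the energy of those lines. Minimality then forces $\sum_{A\cap\mathcal N}b_l(f_l-\tau f_l')\ge0$, which proves the claim.

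By (11), the angle $\vartheta=\delta_l+\xi-\phi\in[-\pi/2-\phi,\pi/2)$ satisfies $\sin\vartheta\ge\cos\phi\sin\delta_l$. On $[-\pi/2-\phi,-\pi/2]$ the sine is at most $-\cos\phi$. Hence $\vartheta>-\pi/2$, and so $\vartheta\ge\min\{\delta_l,0\}$. For every $k\in\mathcal N$ it follows that
$$
\delta_k+x_k-\phi\ \ge\ \delta_k-\delta_l+\vartheta\ \ge\ \delta_k-\delta_l^+\ \ge\ -\pi/2. \tag{15}
$$
By (11), $(a_k-\tau f_k)''=\sec\phi\cos(\delta_k+x_k-\phi)$. So $U-\tau P$ is strictly convex on the convex subset of $X$ where $\delta_k+x_k-\phi\ge-\pi/2$ for all $k\in\mathcal N$. By (15), all minimizers lie in this subset. The minimizer $x(\tau)$ is therefore unique. By compactness it is continuous in $\tau\ge0$, with $x(0)=0$.

The inequality $F(e)\le G(\mu)$ always holds. If $U(x(\tau))=e$ for some $\tau$, equality holds at $\mu=1/\tau$. Otherwise $U(x(\tau))<e$ for all $\tau$, and $G(1/\tau)\le F(e)+e/\tau\to F(e)$. This proves (14). It exhibits $F$ as an infimum of affine functions, so $F$ is concave and (3) is convex.

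To evaluate $G(1/\tau)$, replace each term $a_k-\tau f_k$ by its tangent to the left of the point where $\delta_k+x_k=\phi-\pi/2$. The resulting function is convex on $X$. It dominates $U-\tau P$ and agrees with it at $x(\tau)$, so it has the same minimum.

The polytope $X$ contains the centered cube of half-side $\min m_{jk}/2$ and lies in that of half-side $n\pi$. The ellipsoid method minimizes a Lipschitz convex function over such a body, from approximate evaluations, in time polynomial in the input length (Grötschel et al., 1988, Section 4.3). Finally, $G$ is convex and Lipschitz, with $G(\mu)\ge\mu e$ and $G(0)\le2\sum b_k$. So (14) is a scalar convex minimization over $[0,2\sum b_k/e]$, to which the same method applies. ∎

The hypothesis holds, for instance, if every line at bus $i$ has an equilibrium angle of at most 45°, whatever the loading elsewhere.

### 5.2 Larger spans

**Theorem 5.2** *(NP-hardness beyond $\pi/2$).* Fix any $\Delta_0>\pi/2$. With unrestricted energy and a tolerance written in binary, approximating $F(e)$ is NP-hard on instances with $\Delta\le\Delta_0$. The same holds for $Q(\eta)$, with $\bar\alpha_i$ linear.

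*Proof.* We reduce from the NP-complete problem PARTITION (Garey and Johnson, 1979). Given positive integers $\sigma_1,\dots,\sigma_\ell$ with sum $S$, it asks whether some subset has sum $S/2$. All constants below depend only on $\Delta_0$.

*Step 1: a branch with two optimal states.* Fix a rational multiple $\nu$ of $\pi$ with $0<\nu\le\pi/12$ and $\pi/2+2\nu\le\Delta_0$. Let $\delta=\pi/4+\nu$, $m=\pi/4-\nu$ and $y_2=\pi/4$. Fix an integer $\beta$ with $\beta\sin\nu\,(1-\cos\nu)\ge1$. On $[0,y_2]$, define
$$
P_0(y)=f_{-\delta}(y),\qquad U_0(y)=a_{-\delta}(y)+\beta\,a_{\pi/2-\nu}\big((y-m)^+\big),\qquad T=U_0'/P_0' .
$$
With $\vartheta=y-\delta$, differentiation gives
$$
T'(y)\cos^2\vartheta=\begin{cases}1+\sin\delta\sin\vartheta,&y<m,\\ 1+\sin\delta\sin\vartheta-\beta(\sin\nu+\cos\nu\sin\vartheta),&y>m.\end{cases}
$$
The first expression is positive. The second is strictly decreasing, since $\beta\cos\nu>1$. It is positive at $y=m$, where $\vartheta=-2\nu$, and negative at $y=y_2$, where $\vartheta=-\nu$. So $T$ increases up to some $\bar y\in(m,y_2)$ and decreases afterwards.

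Let $h(y)=\int_y^{y_2}(T(s)-T(y))P_0'(s)\,ds$. Clearly $h(\bar y)<0$. Also $h(m)>0$, because $T$ dominates the increasing function $f_{-\delta}/f'_{-\delta}$ and equals it at $m$. On $(m,\bar y)$ we have $h'=-T'\cdot(P_0(y_2)-P_0)<0$. Hence $h$ has a simple zero $y_1\in(m,\bar y)$, which bisection computes in time polynomial in the number of bits required.

Put $\tau=T(y_1)>0$ and $L=U_0-\tau P_0$. Then $L(y_2)-L(y_1)=h(y_1)=0$. The derivative $L'=(T-\tau)P_0'$ is successively negative, positive and negative, with $L''(y_1)>0$ and $L'(y_2)<0$. So $L$ is minimized exactly at $y_1$ and $y_2$, and grows at least quadratically away from them. Let $e_1=U_0(y_1)<e_2=U_0(y_2)$. Since $U_0$ is Lipschitz, there is $\gamma>0$ with
$$
L(y)-\min L\ge\gamma\operatorname{dist}\big(U_0(y),\{e_1,e_2\}\big)^2\qquad(0\le y\le y_2). \tag{16}
$$

*Step 2: encoding the partition.* Let $e^\circ=S(e_1+e_2)/2$ and $P^\circ=S(P_0(y_1)+P_0(y_2))/2$, so that $e^\circ-\tau P^\circ=S\min L$. Let $\varepsilon=\varepsilon_0/S$ for a small rational constant $\varepsilon_0>0$. Suppose $\hat x\in[0,y_2]^\ell$ satisfies
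$$
\sum_k\sigma_kU_0(\hat x_k)\le e^\circ+\varepsilon,\qquad\sum_k\sigma_kP_0(\hat x_k)\ge P^\circ-\varepsilon. \tag{17}
$$
Then $\sum\sigma_k(L(\hat x_k)-\min L)\le(1+\tau)\varepsilon$ and $\sum\sigma_kU_0(\hat x_k)\ge e^\circ-\tau\varepsilon$. Let $A$ be the set of $k$ for which $U_0(\hat x_k)$ is closer to $e_2$ than to $e_1$. By (16) and Cauchy–Schwarz,
$$
(e_2-e_1)\Big|\sum_{k\in A}\sigma_k-\frac S2\Big|\le(1+\tau)\varepsilon+\sqrt{(1+\tau)S\varepsilon/\gamma}.
$$
For $\varepsilon_0$ small enough, the right-hand side is below $(e_2-e_1)/2$. Thus (17) implies that a partition exists.

*Step 3: the network.* Let $R=R_0S^5$ for a large integer constant $R_0$. Take a path $i,o_1,o_2,o_3,o_4$ with susceptances $1/R,R,R,R$. Add $\ell$ further buses, indexed by $k$. Join bus $k$ to $i$ with susceptance $\sigma_k$, and to $o_4$ with susceptance $\beta\sigma_k$.

Set $\theta^\infty_i=0$, $\theta_k^\infty=-\delta$ and $\theta^\infty_{o_1}=\delta$. Let the angles along the path fall in three equal steps to $\theta^\infty_{o_4}=-3\pi/4$. Each step is $(\pi+\nu)/3<\pi/2$, and $\theta_k^\infty-\theta^\infty_{o_4}=\pi/2-\nu$. The injections are those that make these angles an equilibrium with $\omega^\infty=0$. The span is $\Delta=2\delta\le\Delta_0$. Let $e\in[e^\circ+\varepsilon/4,\ e^\circ+\varepsilon]$.

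Suppose a partition exists. Displace $o_1,\dots,o_4$ by $m$, and each bus $k$ by $y_1$ or $y_2$ according to its side. This point lies in $X$, with $U\le e^\circ+1/R\le e$ and $P\ge P^\circ$. Hence $F(e)\ge P^\circ$.

Conversely, suppose $x\in X$ has $U(x)\le e$ and $P(x)\ge P^\circ-\varepsilon/2$. The angle constraints give $x_{o_1}\le m$ and $x_k\le x_{o_4}+\nu$. Lemma 2.1(iv), applied to the three strong lines, gives $x_{o_4}\le m+\zeta$ for some $0\le\zeta=O(\sqrt{S/R})$. Put $\hat x_k=(x_k-\zeta)^+\in[0,y_2]$. Then $\hat x_k\le x_k^+$ and $(\hat x_k-m)^+\le(x_k-x_{o_4})^+$. Since $f_{-\delta}$ is increasing and 1-Lipschitz, we obtain
$$
\sum_k\sigma_kU_0(\hat x_k)\le U(x),\qquad\sum_k\sigma_kP_0(\hat x_k)\ge P(x)-S\zeta-1/R .
$$
For $R_0$ large, $S\zeta+1/R\le\varepsilon/2$. Then (17) holds, and a partition exists.

So $F(e)\ge P^\circ$ if a partition exists, and $F(e)<P^\circ-\varepsilon/2$ otherwise. A rational $e$ in the stated interval, and a sufficiently accurate value of $P^\circ$, can be computed in polynomial time. Approximating $F(e)$ within $\varepsilon/8$ therefore decides PARTITION.

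*Step 4: the program $(Q)$.* Take $E_i=1$, $\bar\omega_i^{\rm th}=1$, $\bar\omega_i=2$ and $\bar\alpha_i(s)=s$. Then $\psi(\omega_i)=(\omega_i-1)+(\omega_i-1)^{-1}\ge2=\psi(2)$, and (3) gives
$$
2-F(\eta)\le Q(\eta)\le2-F(\eta-2M_i).
$$
Choose $M_i=\varepsilon/8$ and a rational $\eta\in[e^\circ+\varepsilon/2,\ e^\circ+\varepsilon]$. Both arguments of $F$ lie in the interval of Step 3, so the same gap appears in $Q(\eta)$. ∎

**Remark 5.3** *(Scope of the hardness result).* The reduction uses numbers of exponential magnitude, so the hardness is of the weak type. Its instances have $e>c^*$, since $m\mathbf 1\in\partial X$ has energy below $e$. In that regime, $(Q)$ bounds the input only while the line angles remain within 90°. •

## 6 Conclusions

For lossless networks with a convex barrier term, the worst-case effort problem has no spurious local optima below $c^*$ and is a single convex program below $c$, whatever the topology. At unrestricted energy, a right angle is the exact bound on the local angle span under which the worst-case inflow can be approximated in polynomial time, unless P = NP. When the span exceeds a right angle, we have not given a single convex program or a running-time bound for the range between $c$ and $c^*$. Lossy lines and the joint effort of several controlled buses also remain open.
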